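# Exponential, polynomial and lost convergence in moving horizon estimation with adaptive arrival cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive arrival cost of Sánchez, Murillo and Giovanini can drive the prior weight of a moving horizon estimator to infinity when the model fits the data. This paper studies the consequences for $C^1$, exponentially detectable systems on compact invariant sets. We assume that each undisturbed trajectory of interest spans the state space and that the forgetting factor has a positive floor. If the state Jacobian is invertible, some horizon gives robust exponential stability under small disturbances if and only if the linearization is stabilizable through the process noise. For a model without process noise on a smooth stable limit cycle with irrational rotation number, long horizons still give robust asymptotic stability. The worst-case decay is then polynomial, and we compute its exponent to leading order in the horizon. For a model without process noise that has positive entropy, arbitrarily small perturbations cause an error above a fixed level, whatever the horizon and tuning. Hence detectability alone does not make this estimator robustly stable, contrary to an earlier claim.

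## 1 Introduction

Moving horizon estimation (MHE) reconstructs the state of a constrained system from a window of recent measurements. Older data enter through an arrival cost, whose weight expresses the trust placed in earlier estimates. Excessive trust has long been known to cause divergence [1], and the classical stability results for MHE restrict this weight accordingly [2, 3].

For nonlinear detectable systems, robust stability was obtained in [4] and, with discounted costs, in [5, 6]. Allan and Rawlings [7] treated undiscounted costs under an additional stabilizability assumption. These analyses use a prescribed prior weighting centred at a filtered estimate. Other priors, with uniformly bounded weights, are discussed in [8]. For linear detectable systems, Rawlings, Quah and Müller [9] recently showed that the Kalman filter is asymptotically stable unless its initial covariance is singular in an unstabilizable direction.

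Sánchez, Murillo and Giovanini [10] proposed to centre the prior at a smoothed estimate and to let the data choose its weight, using the variable forgetting rule of [11, 12]. Deniz et al. [13] stated that this estimator is robustly stable for nonlinear detectable systems. Their proof uses a uniform upper bound on the weight, which is taken to hold by design. However, the rule forgets only when it sees a residual. If the estimate is exact and the state does not tend to zero, the weight is unbounded (Lemma 1).

This paper asks what the adaptation does to *dynamics that the process noise cannot reach*. The estimator can correct such dynamics only by leaving its prior, and its own success makes that increasingly expensive. Under the detectability and excitation assumptions of Section 2, three behaviours occur.

1. With an invertible Jacobian, robust exponential stability under small disturbances is attainable exactly when the linearization is stabilizable through the process noise (Theorem 1).
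2. On a smooth stable limit cycle with irrational rotation number and no process noise, long horizons $N$ give robust asymptotic stability. The worst-case error decays like $k^{-(\Gamma+o(1))N}$, with $\Gamma$ explicit (Theorem 2).
3. If a noise-free subsystem has a nontrivial unstable set, no horizon or tuning gives robust stability, and a longer horizon does not remove the error (Theorem 3).

The sufficiency part of Theorem 1 adapts the storage-plus-cost argument of [7, 14]. The main contributions are its converse and the two unstabilizable regimes. The closest earlier result that we know is the linear criterion of [9]. There the singular prior is supplied by the user, and every positive definite prior is safe. Here the prior is positive definite at all times, and the adaptation itself creates the obstruction.

Section 2 describes the estimator and proves three lemmas. Section 3 contains the theorems. Section 4 revisits an example of [13] and solves a scalar counterexample, and Section 5 concludes.

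## 2 Preliminaries and setup

### 2.1 Notation

We write $|x|$ for the Euclidean norm, $|x|_S^2=x^TSx$, and $\|v\|=\sup_j|v_j|$. The order on symmetric matrices is $\succeq$. The letters $c,C$ denote positive constants that may change from line to line, and $s\asymp s'$ means $cs'\le s\le Cs'$. The class $\mathcal{KL}$ and the class $\mathcal K$ have their usual meanings.

### 2.2 Problem statement

Consider the system

$$x_{k+1}=f(x_k,w_k),\qquad y_k=h(x_k)+v_k,\qquad d_k=(w_k,v_k),\tag{1}$$

with $x_k\in\mathcal X\subset\mathbb R^n$, $w_k\in\mathcal W$ and $v_k\in\mathcal V$. The maps $f,h$ are $C^1$ on the whole space. The three sets are compact, $0$ is interior to $\mathcal W$ and to $\mathcal V$, and $f(\mathcal X\times\mathcal W)\subset\mathcal X$. A trajectory is *nominal* if $w\equiv0$. The model has *no process noise* if $f$ does not depend on $w$.

Fix a horizon $N\ge1$ and a stage cost $\ell(w,v)=|w|_Q^2+|v|_R^2$ with $Q,R\succ0$. At time $k$, with $t=\max\{0,k-N\}$, the estimator minimizes

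$$|\hat x_{t|k}-\bar x_t|_{S_t}^2+\sum_{j=t}^{k-1}\ell(\hat w_{j|k},\hat v_{j|k})\tag{2}$$

over all sequences that satisfy (1) and the constraints. The true trajectory is feasible, and any global minimizer may be used. The estimate is $\hat x_k=\hat x_{k|k}$, and its error is $E_k=\hat x_k-x_k$.

The recursion starts from $\bar x_0\in\mathcal X$ and $S_0\succ0$. With $P_t=S_t^{-1}$, the update of [10, 13] for $t\ge1$ is

$$\begin{aligned}
\bar x_t&=\hat x_{t|t+N-1},\qquad \epsilon_t=y_t-h(\bar x_t),\qquad S_t=\alpha_t\,(S_{t-1}+\bar x_t\bar x_t^T),\\
\alpha_t&=\max\Big\{\underline\alpha,\ 1-\frac{|\epsilon_t|^2}{\sigma(1+\bar x_t^TP_{t-1}\bar x_t)}\Big\},
\end{aligned}\tag{3}$$

except that $\alpha_t=1$ if this formula would give $\operatorname{tr}P_t>\bar c$.

We have fixed two conventions. The residual is evaluated at $\bar x_t$, which is available before (2) is solved. The floor $\underline\alpha\in(0,1)$ is added because the published rule can otherwise give $\alpha_t\le0$. A *tuning* is a choice of $Q,R,S_0,\underline\alpha$ and of $\sigma,\bar c>0$.

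Put $\underline s=1/\max\{\bar c,\operatorname{tr}P_0\}$. From (3) and $\ln(1-x)\ge -x/(1-x)$ we obtain

$$\underline sI\preceq S_t\preceq C(1+t)I,\qquad \exp\big(-|\epsilon_t|^2/(\sigma\underline\alpha)\big)\le\alpha_t\le1.\tag{4}$$

**Assumption 1** (exponential detectability). There are $c_0\ge1$ and $\lambda_0\in(0,1)$ such that any two trajectories $(x,w)$ and $(z,\tilde w)$ in $\mathcal X\times\mathcal W$ satisfy

$$|x_k-z_k|^2\le c_0\lambda_0^k|x_0-z_0|^2+c_0\sum_{j<k}\lambda_0^{k-1-j}\big(|w_j-\tilde w_j|^2+|h(x_j)-h(z_j)|^2\big).\tag{5}$$

**Definition 1.** An *operating set* is a nonempty compact set $\Lambda\subset\mathcal X$ with $f(\Lambda,0)\subset\Lambda\cap\operatorname{int}\mathcal X$. It is *exciting* if every nominal trajectory in $\Lambda$ spans $\mathbb R^n$. A *run in $\Lambda$* consists of a true trajectory that stays in $\Lambda$, its disturbances, and any prior $\bar x_0\in\mathcal X$.

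By compactness, an exciting set has constants $m_0$ and $c_e>0$ such that its nominal trajectories satisfy

$$\sum_{j=t+1}^{t+m_0}x_jx_j^T\succeq c_eI\quad\text{for all }t.\tag{6}$$

For $n\ge2$, an exciting set contains no equilibrium. Note, however, that instability on $\Lambda$ implies instability on every larger operating set.

**Definition 2.** The estimator is *robustly globally asymptotically stable* (RGAS) on $\Lambda$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every run in $\Lambda$ satisfies

$$|E_k|\le\beta(|\bar x_0-x_0|,k)+\gamma\big(\max_{j<k}|d_j|\big).$$

It is *robustly exponentially stable* (RES) on $\Lambda$ if there are $C,\bar d>0$ and $\rho\in(0,1)$ such that every run in $\Lambda$ with $\|d\|\le\bar d$ satisfies

$$|E_k|^2\le C\Big(\rho^k|\bar x_0-x_0|^2+\sum_{j<k}\rho^{k-j}|d_j|^2\Big).\tag{7}$$

Since $\mathcal X$ is bounded and the estimator is causal, RGAS need only be checked for small $\|d\|$. In particular, RES implies RGAS.

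**Definition 3.** Along a nominal trajectory, let $A_t=\partial_xf(x_t,0)$ and $B_t=\partial_wf(x_t,0)$. An *unreachable mode* is a sequence $(p_t)_{t\ge0}$ with $p_0\ne0$ and

$$p_t=A_t^Tp_{t+1},\qquad B_t^Tp_{t+1}=0.\tag{8}$$

The system is *stabilizable on $\Lambda$* if no nominal trajectory in $\Lambda$ has a bounded unreachable mode.

For constant matrices, this is the Hautus test for stabilizability of $(A,B)$.

**Lemma 1.** Let $z$ be a nominal trajectory in $\mathcal X$. Suppose that $\bar x_0=z_0$ and $y_j=h(z_j)$ for $j<T+N$. Then the optimal cost at time $T+N$ is zero, $\bar x_T=z_T$, and $S_T=S_0+\sum_{j=1}^Tz_jz_j^T$.

**Proof.** By induction, $z$ is the unique zero-cost solution of each problem up to time $T+N$. Hence $\epsilon_t=0$ and $\alpha_t=1$ for $t\le T$. ∎

The priors form a trajectory with jumps, so we extend (5) to such sequences.

**Lemma 2.** Under Assumption 1, there are $a\ge1$ and $\lambda\in(0,1)$, independent of $N$, with the following property. Let $z_j,z_j'\in\mathcal X$ and $\tilde w_j\in\mathcal W$ satisfy $z_{j+1}=f(z_j',\tilde w_j)$. Let $g_j\ge\underline s|z_j'-z_j|^2+\ell(\tilde w_j,y_j-h(z_j'))$. Then $|z_j-x_j|^2\le u_j$, where

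$$u_0=a|z_0-x_0|^2,\qquad u_{j+1}=\lambda u_j+a(g_j+|d_j|^2).\tag{9}$$

**Proof.** Choose $M$ with $2c_0\lambda_0^M\le1/2$. Let $\tilde z$ start at $z_i$ and use the inputs $\tilde w$ without jumps. For $i\le j\le i+M$, Lipschitz continuity gives $|\tilde z_j-z_j|\le C\sum_{l=i}^{j-1}|z_l'-z_l|$. Applying (5) to $x$ and $\tilde z$ yields

$$|z_j-x_j|^2\le2c_0\lambda_0^{j-i}|z_i-x_i|^2+C\sum_{l=i}^{j-1}(g_l+|d_l|^2).$$

Iterate over blocks of length $M$ and take $\lambda=2^{-1/M}$. ∎

Let $J_t$ be the optimal cost at time $t+N$, and put

$$e_t=\bar x_t-x_t,\qquad \delta_t=\hat x_{t|t+N}-\bar x_t,\qquad \nu_k=y_k-h(\hat x_k),$$

$$g_t=|\delta_t|_{S_t}^2+\ell(\hat w_{t|t+N},\hat v_{t|t+N}).$$

Fix $r_0>0$, depending only on the system, such that $|E_k|,|v_k|\le r_0$ implies $\nu_k\in\mathcal V$. When $\nu_{t+N}\in\mathcal V$, we may delete the first stage of the optimal solution and append the input $0$. The result is feasible at the next time and has zero arrival cost, so

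$$J_{t+1}\le J_t-g_t+|\nu_{t+N}|_R^2.\tag{10}$$

Lemma 2 with $z_t=\bar x_t$ and $z_t'=\bar x_t+\delta_t$ gives $|e_t|^2\le u_t$. Whenever (10) holds, $U_t=u_t+aJ_t$ therefore satisfies

$$U_{t+1}\le U_t-(1-\lambda)u_t+a|d_t|^2+a|\nu_{t+N}|_R^2.\tag{11}$$

**Lemma 3.** If the system is stabilizable on $\Lambda$, there are $r,\kappa>0$ with the following property. Consider a run in $\Lambda$ with $\|d\|^2\le r$, and a point $z\in\mathcal X$ with $|z-x_i|^2\le r$. Then some trajectory from $z$ at time $i$ satisfies all constraints and, for every $k>i$, has total stage cost on $[i,k)$ at most

$$\kappa\Big(|z-x_i|^2+\sum_{j=i}^{k-1}|d_j|^2\Big).$$

**Proof.** Call a finite solution $p_0,\dots,p_M$ of (8), along a nominal trajectory in $\Lambda$, a segment of length $M$. There is $M_1$ such that every segment of length $M_1$ with $p_0\neq0$ has $|p_j|>2|p_0|$ for some $j$. Otherwise a diagonal limit of normalized segments would be a bounded unreachable mode.

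Apply this repeatedly to a segment of length $M$. We find $j\in(M-M_1,M]$ with $|p_j|\ge2^{M/M_1-1}|p_0|$. Also $|p_j|\le C|p_M|$ by (8). Hence, for some $M$, all segments of length $M$ satisfy $|p_0|\le|p_M|/4$.

The terminal values $p_M$ of these segments form the orthogonal complement of the $M$-step reachable space of the linearization. So for each initial point $x\in\Lambda$ there is a matrix $F_x$ such that the input sequence $F_x\xi$ steers the linearization from $\xi$ to a state of norm at most $|\xi|/4$.

Let $\Psi(x,\mathbf w)$ be the $M$-step map of (1). For $(x',\mathbf w,\xi)$ near $(x,0,0)$, the map $\xi\mapsto\Psi(x'+\xi,\mathbf w+F_x\xi)$ has derivative of norm at most $1/2$. Cover $\Lambda$ by finitely many of the resulting neighbourhoods. For small $r$, adding these corrections to the true inputs halves the error every $M$ steps.

The state errors and input corrections at time $j$ are then at most $C2^{-(j-i)/M}|z-x_i|$. This gives the cost bound. The constraints $\mathcal W$ and $\mathcal V$ hold for small $r$, and $\mathcal X$ is invariant. ∎

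## 3 Robust stability of the adaptive estimator under bounded disturbances

We first characterize the systems for which the estimator converges exponentially.

**Theorem 1.** Let Assumption 1 hold. Let $\Lambda$ be an exciting operating set on which $\partial_xf(x,0)$ is invertible. The following are equivalent.

- (a) For some horizon and some tuning, the estimator is RES on $\Lambda$.
- (b) The system is stabilizable on $\Lambda$.
- (c) For every tuning there is $N_0$ such that the estimator is RES on $\Lambda$ for all $N\ge N_0$, with $C,\rho,\bar d$ independent of $N$.

The implication (b)⇒(c) needs neither excitation nor invertibility.

**Proof.** Clearly (c) implies (a).

**(a)⇒(b).** Suppose that (a) holds and that a bounded unreachable mode exists.

*Step 1: a direction that is cheap to excite.* Let $\Omega$ be the compact set of pairs $(x,p)$, with $x\in\Lambda$ and $|p|=1$, that start an unreachable mode. It is invariant under the continuous map

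$$(x,p)\mapsto\big(f(x,0),\,A^{-T}p/|A^{-T}p|\big),\qquad A=\partial_xf(x,0).$$

The sums of $\psi=\ln|A^{-T}p|$ along an orbit equal $\ln|p_t|$. A limit of empirical measures along the bounded mode is therefore invariant and has $\int\psi\le0$. The same is true of one of its ergodic components.

Pass to the natural extension of this component and apply the theorems of Birkhoff and Oseledets [15]. We obtain a nominal trajectory $(x_t)_{t\in\mathbb Z}$ in $\Lambda$ with two properties.

- It has an unreachable mode with $\limsup_{t\to\infty}t^{-1}\ln|p_t|\le0$.
- There is a splitting $\mathbb R^n=\mathcal E^-\oplus\mathcal E^+$ for the solutions of $\xi_{t+1}=A_t\xi_t$. If $\xi_0\in\mathcal E^-$, then $\xi_t$ decays exponentially as $t\to\infty$. If $\xi_0\in\mathcal E^+$, then $\limsup_{t\to\infty}t^{-1}\ln|\xi_{-t}|\le0$.

Since $p_t^T\xi_t$ is constant, $p_0$ annihilates $\mathcal E^-$. We can thus fix $\xi_0\in\mathcal E^+$ with $p_0^T\xi_0=1$.

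*Step 2: a run with a large weight.* Start the estimator at time $-T$, with true trajectory $x$. Let $z$ be the nominal trajectory from $z_{-T}=x_{-T}+\eta\xi_{-T}$. Take $\bar x_{-T}=z_{-T}$, set $v_t=h(z_t)-h(x_t)$ for $t<N$, and set $v_t=0$ afterwards.

For each $T$ we take $\eta>0$ sufficiently small. Then $z$ lies in $\mathcal X$, and $z_t-x_t=\eta\xi_t+o(\eta)$ for $-T\le t\le N$. The constants below may depend on $N$, but not on $T$ or $\eta$.

For large $T$, Lemma 1 and (6) give

$$J_0=0,\qquad e_0=\eta\xi_0+o(\eta),\qquad S_0\succeq cTI,$$

where $S_0$ now denotes the weight reached at time $0$. The series $\sum_{j<N}\rho^{-j}|\xi_j|^2$ converges, so (7) gives $|E_k|^2\le C\eta^2\rho^k$ for $k\ge N$.

Start (9) at time $0$. Inequality (11) applies for all $t\ge0$ and gives $U_t\le C\eta^2$. For $t\ge N$, the nominal trajectory from $\bar x_t$ is therefore feasible, and $J_t\le C|e_t|^2\le Cu_t$. Inserting this in (11) gives

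$$U_{t+1}\le(1-c)U_t+C\eta^2\rho^t.$$

Hence there is $\tau\in(0,1)$ with

$$|e_t|+|\delta_t|_{S_t}+|\hat w_{t|t+N}|\le C\eta\tau^t\qquad(t\ge0).$$

In particular $\sum_{t\ge0}|\epsilon_t|^2\le C\eta^2$. By (4), $S_t\succeq S_0/2$ for all $t\ge0$, and so $|\delta_t|\le C\eta\tau^t/\sqrt T$.

*Step 3: the corrections are too small.* Expand $e_{t+1}=f(\bar x_t+\delta_t,\hat w_{t|t+N})-f(x_t,0)$ and use (8). Since $Df$ is uniformly continuous on compact sets,

$$p_{t+1}^Te_{t+1}=p_t^Te_t+p_t^T\delta_t+o(\eta)\,\tau^t|p_{t+1}|$$

uniformly in $t$. Sum over $t\ge0$, using $p_t^Te_t\to0$ and $\sum_t\tau^t|p_t|<\infty$. This gives $\eta\le C\eta/\sqrt T+o(\eta)$. Dividing by $\eta$, letting $\eta\to0$ and then $T\to\infty$ gives a contradiction.

**(b)⇒(c).** All constants are now independent of $N$ and $k$. Fix $k\ge1$ and put $t=\max\{0,k-N\}$. Assume that

$$\|d\|^2\le\eta,\qquad |E_i|^2\le\eta\quad(N\le i<k),\tag{12}$$

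where $\eta\le\min\{r,r_0^2\}$ will be chosen below.

*Step 1: a decreasing quantity.* Join the priors $\bar x_0,\dots,\bar x_t$ to the optimal window at time $k$. For $j<t$, keep the earlier $g_j$ and put $L_j=J_j$. For $t\le j<k$, let $g_j$ be the stage cost in this window, with the arrival cost added at $j=t$. For $t\le j\le k$, put $L_j=\sum_{i=j}^{k-1}g_i$. Define $u_j$ by (9), and set

$$Y_j=u_j+aL_j+a\sum_{i=j}^{k-1}|d_i|^2+a\sum_{i=j+N}^{k-1}|\nu_i|_R^2,\qquad D_j=\sum_{i=j}^{k-1}|d_i|^2+\sum_{i=j+N}^{k-1}|E_i|^2.$$

Lemma 2 and (10) give

$$|E_k|^2\le Y_k,\qquad Y_{j+1}\le Y_j-(1-\lambda)u_j.\tag{13}$$

Moreover, for some $K\ge1$,

$$Y_j\le K(u_j+D_j)\quad\text{if }u_j\le r\text{ or }j=0.\tag{14}$$

For $j=0$, this follows by comparison with the true trajectory. For $0<j\le t$, use the trajectory of Lemma 3 from $\bar x_j$, which has zero arrival cost whatever $S_j$ is. For $j>t$, use Lemma 3 to replace the tail of the optimal window.

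*Step 2: many steps contract.* Put $\mu=(1-\lambda)r$ and require $\eta\le\mu/(4K)$. Then $KD_j\le\mu(k-j)/2$. With $K_1=K\max\{r,a(\operatorname{diam}\mathcal X)^2\}+\mu$, we claim that

$$Y_j\le K_1+\mu(k-j)/2.$$

This holds at $j=0$ by (14). If $u_j>r$, it passes to $j+1$ because $Y$ drops by at least $\mu$. If $u_j\le r$, it holds at $j+1$ by (13) and (14).

It follows that at most $K_1/\mu+(k-j)/2$ indices $i\in[j,k)$ have $u_i>r$. At all other indices, (13) and (14) give $Y_{i+1}\le\vartheta^2Y_i+D_i$, where $\vartheta^2=1-(1-\lambda)/K$. Therefore $Y_k\le C\vartheta^kY_0+C\sum_{j<k}\vartheta^{k-j}D_j$. Exchanging the sums gives, for some $C_1\ge1$,

$$|E_k|^2\le C_1\Big(\vartheta^k|e_0|^2+\sum_{i<k}\vartheta^{k-i}|d_i|^2+\vartheta^N\sum_{i=N}^{k-1}\vartheta^{k-i}|E_i|^2\Big).\tag{15}$$

*Step 3: induction.* Fix $\rho\in(\vartheta,1)$ and let $\Theta_k$ be the bracket in (7). Note that $\Theta_i\le\rho^{i-k}\Theta_k$ for $i\le k$. Suppose that $|E_i|^2\le2C_1\Theta_i$ for all $i<k$; this is true for $i=0$. For large $N_0$ and small $\bar d$, it implies (12). Then (15) gives

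$$|E_k|^2\le C_1\Theta_k\Big(1+2C_1\vartheta^N\sum_{j\ge1}(\vartheta/\rho)^j\Big)\le2C_1\Theta_k,$$

provided $N_0$ is large. ∎

Theorem 1 leaves room for slower convergence when an unreachable mode is neutral. The phase of an oscillator is the basic case.

**Definition 4.** For a model without process noise, an operating set $\Lambda$ is a *stable cycle* if the following hold.

- It is the image of a $C^2$ embedding $\chi:\mathbb R/\mathbb Z\to\mathbb R^n$.
- On an open forward invariant set $\mathcal U$ with $\Lambda\subset\mathcal U\subset\mathcal X$, there is a $C^2$ phase $\theta:\mathcal U\to\mathbb R/\mathbb Z$. It satisfies $\theta\circ\chi=\mathrm{id}$ and $\theta\circ f=\theta+\omega$, with $\omega$ irrational.
- The maps $q_j=f^j-\chi(\theta+j\omega)$ have $C^1(\mathcal U)$ norm at most $C\tau^j$, for some $\tau\in(0,1)$.

This describes an exponentially stable limit cycle of a smooth flow, sampled at a rate incommensurate with its period. The map $\theta$ is its asymptotic phase [16]. Put

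$$H=h\circ\chi,\qquad Z=(\nabla\theta)\circ\chi,\qquad \Sigma=\int_0^1\chi\chi^T,\qquad \Gamma=\Big(\int_0^1|H'|_R^2\Big)\Big(\int_0^1Z^T\Sigma^{-1}Z\Big).$$

**Theorem 2.** Let Assumption 1 hold for a model without process noise. Let $h$ be $C^2$ and let $\Lambda$ be an exciting stable cycle. For every tuning there are $N_0$ and $\bar d>0$ such that the following hold for $N\ge N_0$.

- (i) The estimator is RGAS on $\Lambda$. If $\|v\|\le\bar d/N$ and $v_k\to0$, then $E_k\to0$.
- (ii) Let $\Gamma_N$ be the infimum of $\liminf_{k\to\infty}(-\ln|E_k|/\ln k)$ over the runs in $\Lambda$ whose noise has finite support and $\|v\|\le\bar d/N$. Then $\Gamma_N/N\to\Gamma\in(0,\infty)$ as $N\to\infty$.

**Proof.** We will choose, in this order, a large $s_*\ge1$, a small $r$, a large integer $m\ge s_*$, a large $N_0$ and a small $\bar d\le\min\{1,r\}$. The constants $c,C$ do not depend on these choices or on $N$, whereas $C_N$ may. Assume $N\|v\|\le\bar d$, and put $\bar v_t=\max_{t\le j<t+N}|v_j|$.

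Excitation gives $\Sigma\succ0$, and $Z^T\chi'=1$. Also $H$ is not constant, since otherwise two distinct trajectories on $\Lambda$ would violate (5). Thus $\Gamma\in(0,\infty)$.

*Step 1: the initial transient.* For $x\in\Lambda$, $z\in\mathcal X$ and all $j$, we have $|f^j(z)-f^j(x)|\le C|z-x|$. This follows from Definition 4 when $z$ is near $x$, and from the boundedness of $\mathcal X$ otherwise.

Let $k\ge1$ and $t=\max\{0,k-N\}$. By (4), comparison with the true trajectory bounds the optimal cost by $C((1+t)|e_t|^2+(k-t)\|v\|^2)$. By Lemma 2, a bound of the same form holds for $\sum_{j=t+1}^k|\hat x_{j|k}-x_j|^2$. Each term of this sum is at least $c|E_k|^2$, so

$$|E_k|^2\le C\Big(\frac{1+t}{k-t}|e_t|^2+\|v\|^2\Big).\tag{16}$$

If $N$ is large relative to $m$, then (16) shows that (11) applies for $t\le2m$, with $a|\nu_{t+N}|_R^2\le(1-\lambda)u_t/2+C\|v\|^2$. Summing (11) gives

$$\sum_{t\le2m}|e_t|^2\le C(|e_0|^2+N\|v\|^2)\le C.\tag{17}$$

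By (4), $\prod_{t\le2m}\alpha_t\ge c$. Since $\bar x_t\bar x_t^T\succeq\frac12x_tx_t^T-|e_t|^2I$, inequality (6) gives $S_t\succeq(ct-C)I$ for $t\le2m$. For large $m$ we can therefore choose $t_1\in[m,2m]$ with

$$cmI\preceq S_{t_1}\preceq CmI,\qquad |e_{t_1}|^2\le C(|e_0|^2+N\|v\|^2)/m.\tag{18}$$

*Step 2: the weight stays well conditioned.* We show by induction that $|e_t|\le r$ for $t\ge t_1$. This holds at $t_1$ by (18). Assume that it holds up to time $t$.

Define $s_{t_1}=m$ and $s_j=\alpha_j(s_{j-1}+1)$. For small $r$ we have $\alpha_j\ge s_*/(s_*+1)$, so $s_j\ge s_*$. The product $\bar\alpha$ of $m_0$ consecutive factors is also at least $1/2$. Over such a block, (6) gives

$$S_{j+m_0}\succeq\bar\alpha(S_j+\tfrac12c_eI),\qquad s_{j+m_0}\le\bar\alpha(s_j+2m_0).$$

Inside a block, $S_{j+i}\succeq S_j/2$ and $s_{j+i}\le(1+m_0)s_j$. Together with (18) and the boundedness of $\mathcal X$, this proves

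$$cs_tI\preceq S_t\preceq Cs_tI,\qquad s_*\le s_t\le t.\tag{19}$$

*Step 3: the phase equation.* Put $z=\bar x_t+\delta_t$ and $\zeta_t=|e_t|+N\bar v_t$. Comparison with the true trajectory and (19) give $|z-x_t|\le C\zeta_t\le Cr$. The constraints are therefore inactive. With $h_j=h\circ f^j$, stationarity reads

$$S_t\delta_t=-\sum_{j<N}Dh_j(z)^TR\big(h_j(z)-h_j(x_t)-v_{t+j}\big).$$

Let $\phi_t=\theta(\bar x_t)-\theta(x_t)$, regarded as a small real number. Then $\phi_{t+1}=\theta(z)-\theta(x_t)$. Near $\Lambda$, the map $h_j-H(\theta+j\omega)$ has $C^1$ norm $O(\tau^j)$. Hence

$$S_t\delta_t=-G_t\phi_{t+1}\nabla\theta(z)+O(\zeta_t),\qquad G_t=\sum_{j<N}|H'(\theta(x_{t+j}))|_R^2+O(N\zeta_t).$$

By uniform equidistribution, the last sum is $N\int_0^1|H'|_R^2+o(N)$ as $N\to\infty$. So $G_t\asymp N$.

The mean value theorem gives $\phi_{t+1}-\phi_t=\bar Z^T\delta_t$, with $\bar Z=\nabla\theta(x_t)+O(\zeta_t)$. Put $\gamma_t=G_t\bar Z^TP_t\nabla\theta(z)$. By (19), $\gamma_t\asymp N/s_t$, and

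$$(1+\gamma_t)\phi_{t+1}=\phi_t+O(\zeta_t/s_t),\qquad |\delta_t|\le C\big(\min\{1,\gamma_t\}|\phi_t|+\zeta_t/s_t\big).\tag{20}$$

*Step 4: stability.* Measure the distance from the cycle by $n_t=\sup_{j\ge0}\tau^{-j}|q_j(\bar x_t)|$. Since $q_j\circ f=q_{j+1}$ and $q_j=0$ on $\Lambda$,

$$n_{t+1}\le\tau(n_t+C|\delta_t|),\qquad |e_t|\asymp n_t+|\phi_t|.\tag{21}$$

Let $\tau'=(1+\tau)/2$. For large $s_*$, (20) and (21) give

$$n_{t+1}\le\tau'n_t+C|\phi_t|+CN\bar v_t,\qquad (1+\gamma_t)|\phi_{t+1}|\le|\phi_t|+C\gamma_t\Big(\frac{n_t+|\phi_t|}{N}+\bar v_t\Big).$$

Put $V_t=\max\{|\phi_t|,b_0n_t\}$, where $b_0>0$ satisfies $\tau'+Cb_0<1$. Take $N$ large, and distinguish whether $V_t$ exceeds a large multiple of $N\bar v_t$. The two inequalities then yield

$$V_{t+1}\le\max\big\{(1-c\min\{1,\gamma_t\})V_t,\ CN\bar v_t\big\}.\tag{22}$$

Thus $|e_{t+1}|\le C\max\{|e_{t_1}|,\bar d\}\le r$, which closes the induction.

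Now $\gamma_t\ge cN/t$ and $|E_{t+N}|\le C\zeta_t$. Using (16)–(18) for the initial times and (22) afterwards, we get

$$|E_k|\le C_N\big((1+k)^{-cN}|e_0|+\|v\|\big).$$

This proves RGAS. If $v_k\to0$, applying (22) from arbitrarily late times gives $E_k\to0$. So (i) holds.

*Step 5: the exponent.* Suppose that $\bar v_t=0$ and that $s_t$ exceeds a large threshold depending on $N$. By (20), $|\delta_t|\le C_N(n_t+|\phi_t|)/s_t$. By (21), the condition

$$n_t\le|\phi_t|,\qquad\phi_t\ne0\tag{23}$$

then passes from $t$ to $t+1$. If (23) fails at $t$, then $n_{t+1}\le\tau'n_t$.

Let the noise have finite support. By (22), $e_t=O(t^{-cN})$, so $\sum_t|\epsilon_t|^2<\infty$ for large $N$. From (4) and equidistribution, $s_t/t\to1$ and $S_t/t\to\Sigma$. Hence either the error decays at least exponentially, or (23) holds for all large $t$.

In the second case $|E_{t+N}|\asymp|\phi_{t+1}|$. For large $t$, (20) gives

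$$\ln|\phi_{t+1}/\phi_t|=-\gamma_t+O(1/t),\qquad t\gamma_t=G_t\,\nabla\theta(x_t)^T\Sigma^{-1}\nabla\theta(x_t)+o(1),$$

where the constant in $O(1/t)$ is independent of $N$. By equidistribution and summation by parts, the lower and upper limits of $-\ln|E_k|/\ln k$ are both $\Gamma N+o(N)$, uniformly over these runs.

It remains to show that the second case occurs. Take $T$ large and then $\eta>0$ small. Apply Lemma 1 to the trajectory on $\Lambda$ whose phase is ahead of the true one by $\eta$, and set $v_t=0$ for $t\ge T+N$. Then $\phi_T=\eta$, $n_T=0$ and $s_T\ge T/2$.

By (22), all later residuals are at most $C_N\eta$. For small $\eta$, this keeps $s_t\ge T/2$ for all $t\ge T$. For $T\le t<T+N$ we have $|\delta_t|\le C_N\eta/T$. Hence (23) holds at time $T+N$, and it persists. ∎

Finally, we consider unreachable dynamics that separate trajectories. A *noise-free subsystem* is a continuous map $\pi$ from $\mathcal X$ to a Euclidean space such that $\pi(f(x,w))=F(\pi(x))$ on $\mathcal X\times\mathcal W$, for some continuous $F$. For a model without process noise we may take $\pi=\mathrm{id}$.

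**Theorem 3.** Let $\Lambda$ be an exciting operating set and let $\pi$ be a noise-free subsystem. Suppose that there are nominal trajectories $(x_t)_{t\le0}$ in $\Lambda$ and $(z_t)_{t\le0}$ in $\mathcal X$ with

$$|x_t-z_t|\to0\quad(t\to-\infty),\qquad \pi(x_0)\ne\pi(z_0).\tag{24}$$

Then there is $b>0$ with the following property. For every horizon, every tuning and every $\varepsilon>0$, some run in $\Lambda$ has initial error at most $\varepsilon$, $w\equiv0$ and $\|v\|\le\varepsilon$, but $\sup_k|E_k|\ge b$. In particular, the estimator is never RGAS on $\Lambda$.

Condition (24) holds if the model has no process noise and $f$ has positive topological entropy on $\Lambda$.

**Proof.** Choose $b\in(0,r_0]$ such that $x\in\mathcal X$ and $|x-x_0|\le b$ imply

$$|\pi(x)-\pi(x_0)|\le\tfrac12|\pi(z_0)-\pi(x_0)|.$$

This choice involves neither the horizon nor the tuning. Given $\varepsilon\le r_0$, choose $M\ge1$ such that $|x_t-z_t|\le\varepsilon$ and $|h(x_t)-h(z_t)|\le\varepsilon$ for $t<-M$.

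Put $t_0=-M-N$. Start the estimator at time $-T<t_0$, with true trajectory $x$ (continued nominally) and prior $z_{-T}$. Supply the measurements $h(z_t)$ for $t<-M$ and $h(x_t)$ afterwards. Lemma 1 gives $J_{t_0}=0$ and $\bar x_{t_0}=z_{t_0}$. By (6) and (24), the smallest eigenvalue of $S_{t_0}$ tends to infinity with $T$.

Suppose that $\sup_k|E_k|<b$ for arbitrarily large $T$. For $t_0\le t\le-N$, inequality (10) gives $J_t\le CM$, while $S_t\succeq\underline\alpha^MS_{t_0}$. These finitely many corrections $\delta_t$ therefore tend to zero as $T\to\infty$. Whatever process noise is estimated,

$$\pi(\bar x_{t+1})=F(\pi(\bar x_t+\delta_t)),\qquad \pi(\hat x_0)=F^N(\pi(\bar x_{-N}+\delta_{-N})).$$

By uniform continuity, $\pi(\hat x_0)\to\pi(z_0)$. This contradicts $|E_0|<b$.

For the last assertion we use a theorem of Blanchard, Host and Ruette [17]: a homeomorphism of a compact metric space with positive entropy has two distinct points whose forward orbits are asymptotic. The shift on the two-sided trajectories in $\Lambda$ is a homeomorphism. Both it and its inverse have the entropy of $f|_\Lambda$. Applying the theorem to the inverse shift and translating time gives (24). ∎

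**Remark 1.** Without process noise, the unstable manifold of a periodic orbit in $\Lambda$ with a multiplier outside the unit circle also provides (24). A single such orbit that spans $\mathbb R^n$ thus rules out RGAS on every operating set containing it.

## 4 Examples

### 4.1 Example 1

The first example of [13] has

$$f(x,w)=\begin{bmatrix}0.8x^{(1)}+0.2x^{(2)}+0.5w\\-0.3x^{(1)}+0.5\cos x^{(2)}\end{bmatrix},\qquad h(x)=x^{(2)}.$$

Take $\mathcal W=[-0.3,0.3]$, $\mathcal V=[-0.2,0.2]$ and $\Lambda=\mathcal X=[-3,3]\times[-2,2]$. This box is mapped into its interior. Differences of trajectories satisfy

$$|\Delta x^{(1)}_{k+1}|\le0.8|\Delta x^{(1)}_k|+0.2|\Delta h_k|+0.5|\Delta w_k|,\qquad |\Delta x^{(2)}_{k+1}|\le0.3|\Delta x^{(1)}_k|+0.5|\Delta h_k|,$$

which gives Assumption 1.

In (8), the first components of $p_1$ and $p_2$ vanish. The first row of $p_1=A_1^Tp_2$ then gives $p_2=0$, so there is no unreachable mode. By the implication (b)⇒(c) of Theorem 1, the estimator is RES for all long horizons. Its weight is nevertheless unbounded on exact data, by Lemma 1 and $f(0,0)\ne0$.

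### 4.2 Example 2

This example shows that failure needs no noise and can be permanent. Let $\mathcal X=[-7,9]$, $\mathcal V=[-16,16]$, $h(x)=x$ and $R=1$, with no process noise. Let $f$ be a $C^1$ map of $\mathcal X$ into itself with $0<f'\le L$ and

$$f(x)=2x-1\quad\text{for }|x-1|\le2.$$

The state is measured, so Assumption 1 holds. Take $x_k\equiv1$ and $v\equiv0$.

With a *constant* weight $S<1/L^2$, optimality gives $|e_t+\delta_t|^2\le Se_t^2$. Hence $|e_{t+1}|\le L\sqrt S\,|e_t|$, and the estimate converges exponentially for every horizon, in line with [3].

Now use the adaptive weight. The iterates of $f$ are increasing and fix $1$, so the minimizer lies between $1$ and $\bar x_t$. Put $G=(4^N-1)/3$. Whenever $2^{N-1}|e_t|\le2$, the cost is quadratic on that interval, and

$$e_{t+1}=\frac{2S_t}{S_t+G}\,e_t,\qquad E_{t+N}=2^{N-1}e_{t+1}.\tag{25}$$

*The estimate fails to converge to the true state for every horizon, every tuning and every $\bar x_0\ne1$.* Indeed, the derivative of the cost at $1$ is $-2S_te_t$, so $e_t\ne0$ for all $t$ by induction. If $E_k\to0$, then injectivity of $f^N$ on the compact set $\mathcal X$ gives $e_t\to0$. It follows that $\alpha_t\to1$ and $S_t\to\infty$. But then (25) gives $e_{t+1}/e_t\to2$, a contradiction.

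One possible limit can be computed. Let $N\ge2$, $\sigma\le1$, $\underline\alpha\le1/2$ and $\bar c\ge1$. When the floor and the trace cap are inactive, (3) becomes

$$S_{t+1}=(1-e_{t+1}^2/\sigma)S_t+(1+e_{t+1})^2.$$

Together with (25), this has the fixed point

$$S^*=G,\qquad e^*=\frac{\sqrt\sigma}{\sqrt G-\sqrt\sigma}.$$

Since $\sqrt G-\sqrt\sigma\ge2^{N-2}(\sqrt5-1)$, we have $2^{N-1}e^*<2$ and $\kappa:=(e^*)^2/\sigma<1$. At the fixed point, $\alpha=1/(1+\kappa)>1/2$ and $P=1/G<1$. Both recursions are therefore valid nearby, and neither safeguard is active.

The Jacobian of $(e_t,S_t)\mapsto(e_{t+1},S_{t+1})$ has determinant $1-\kappa$ and trace $2-\kappa-\kappa/(1+e^*)$. By the Jury test, the fixed point is exponentially attracting. For an open set of initial pairs $(\bar x_0,S_0)$, therefore,

$$\lim_{k\to\infty}E_k=\frac{2^{N-1}\sqrt\sigma}{\sqrt G-\sqrt\sigma}>\frac{\sqrt{3\sigma}}2.$$

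The adaptation settles exactly at the weight where (25) loses stability, and it sustains the residual needed to stay there. The bias tends to $\sqrt{3\sigma}/2$ as $N\to\infty$. The weight is bounded along these runs, but its limit grows like $4^N$. The horizon thus cannot be chosen large relative to the limiting weight, as the argument of [13] requires.

## 5 Conclusions

Under excitation, the adaptive arrival cost progressively limits the estimator's ability to correct dynamics that the process noise cannot reach. For exponentially detectable systems with invertible Jacobian, stabilizability is exactly the condition for robust exponential stability under small disturbances. On the stable cycles of Definition 4, convergence survives at a polynomial rate. A noise-free subsystem satisfying (24) destroys robust stability for every horizon and tuning. Definition 3 can be checked before the estimator is deployed, and it indicates where the model needs artificial process noise.

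The characterization is complete only for exponential stability. We have not characterized RGAS for general neutral dynamics, such as oscillators whose frequency depends on a conserved quantity. Nor have we found a necessary and sufficient condition for operating sets that are not exciting.

## References

[1] R. J. Fitzgerald, "Divergence of the Kalman filter," *IEEE Trans. Autom. Control* 16 (1971), 736–747.

[2] C. V. Rao, J. B. Rawlings, D. Q. Mayne, "Constrained state estimation for nonlinear discrete-time systems: stability and moving horizon approximations," *IEEE Trans. Autom. Control* 48 (2003), 246–258.

[3] A. Alessandri, M. Baglietto, G. Battistelli, "Moving-horizon state estimation for nonlinear discrete-time systems: new stability results and approximation schemes," *Automatica* 44 (2008), 1753–1765.

[4] M. A. Müller, "Nonlinear moving horizon estimation in the presence of bounded disturbances," *Automatica* 79 (2017), 306–314.

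[5] S. Knüfer, M. A. Müller, "Nonlinear full information and moving horizon estimation: robust global asymptotic stability," *Automatica* 150 (2023); arXiv:2105.02764.

[6] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control* 68 (2023), 7466–7481.

[7] D. A. Allan, J. B. Rawlings, "Robust stability of full information estimation," *SIAM J. Control Optim.* 59 (2021), 3472–3497.

[8] J. D. Schiller, L. Grüne, M. A. Müller, "Performance guarantees for optimization-based state estimation using turnpike properties," arXiv:2501.18385.

[9] J. B. Rawlings, T. Quah, M. A. Müller, "On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective," arXiv:2609.18925.

[10] G. Sánchez, M. Murillo, L. Giovanini, "Adaptive arrival cost update for improving moving horizon estimation performance," *ISA Trans.* 68 (2017), 54–62; arXiv:2606.04163.

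[11] T. R. Fortescue, L. S. Kershenbaum, B. E. Ydstie, "Implementation of self-tuning regulators with variable forgetting factors," *Automatica* 17 (1981), 831–835.

[12] A. Osorio Cordero, D. Q. Mayne, "Deterministic convergence of a self-tuning regulator with variable forgetting factor," *IEE Proc. D* 128 (1981), 19–23.

[13] N. N. Deniz, M. H. Murillo, G. Sanchez, L. M. Genzelis, L. L. Giovanini, "Robust stability of moving horizon estimation for nonlinear systems with bounded disturbances using adaptive arrival cost," arXiv:1906.01060.

[14] G. Grimm, M. J. Messina, S. E. Tuna, A. R. Teel, "Model predictive control: for want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control* 50 (2005), 546–558.

[15] V. I. Oseledets, "A multiplicative ergodic theorem. Lyapunov characteristic numbers for dynamical systems," *Trans. Moscow Math. Soc.* 19 (1968), 197–231.

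[16] F. Battelli, K. J. Palmer, "Smoothness of asymptotic phase revisited," *Adv. Nonlinear Stud.* 11 (2011), 837–851.

[17] F. Blanchard, B. Host, S. Ruette, "Asymptotic pairs in positive-entropy systems," *Ergodic Theory Dynam. Systems* 22 (2002), 671–686.
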